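# ON THE POWER AND THE LEAST WIDTH OF CONFIDENCE BANDS FOR A DENSITY FUNCTION

Claude

*Autonomous unpublished manuscript*

Two minimax rates are determined for densities in $d$ dimensions that are bounded away from zero and lie in a Hölder–Zygmund class of known order $\beta>0$. First, the density can be estimated more accurately at a point chosen from the data than at any point fixed in advance, uniformly over the class. The best error is of order $n^{-\beta/(2\beta+d)}(\log n)^{-\min(\beta,d/2)/(2\beta+d)}$, with a further factor $(\log\log n)^{3/4}$ when $\beta=d/2$. The rate is also found for many points at once. It follows that a simultaneous band can be narrower than the minimax pointwise interval at a growing number of well spread points. Second, no valid band, used as a test of fit, detects all smooth alternatives at an $L_p$ distance of smaller order than $(n\log n)^{-\beta/(2\beta+d)}$. An undersmoothed Bickel–Rosenblatt band attains this rate for every finite $p$.

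*Key words and phrases.* Density estimation, confidence band, maximal deviation, minimax rate, test of fit, selection, exponential tilting.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a sample from a density $f$ on $R^d$, and write

$$f_n(t)=\frac1{nb^d}\sum_{l=1}^n w\Big(\frac{t-X_l}{b}\Big)\tag{1.1}$$

for the estimate with weight function $w$ and bandwidth $b$. For $d=1$, Bickel and Rosenblatt [2] found the limit laws of its maximal and quadratic deviations. The first law yields a confidence band. They observed that no bandwidth in their range makes this band thinnest, and that as a test it has Pitman efficiency zero relative to the quadratic test.

These remarks raise two questions about all bands, however constructed. How narrow can a band be made? Which departures from a hypothetical density can it reveal? The answer to the first question is known for the greatest width of a band. We answer it for the least width, and we answer the second in the minimax sense.

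Fix $\beta>0$, $L>0$ and $0<\varepsilon<\min(L,3^{-d})$. Put $I=[0,1]^d$ and $Q=[-1,2]^d$. Two assumptions are used.

**A1.** On $Q$ we have $\varepsilon\le f\le L$. On every cube of side $h\le1$ contained in $Q$, the density $f$ is within $Lh^\beta$ of some polynomial of degree at most $\lfloor\beta\rfloor$.

**A2.** The function $w$ is twice continuously differentiable, vanishes off $[-1,1]^d$ and has integral one. Its moments of orders $1,\dots,\lfloor\beta\rfloor$ are zero.

Let $\mathcal F$ be the class of densities satisfying A1. Up to constants, A1 is the usual Hölder condition when $\beta$ is not an integer. When $\beta$ is an integer it is the slightly weaker Zygmund condition, as in [3] and [11].

A *band* $B_n$ assigns to each $t\in I$ an interval computed from the sample, possibly with randomization. We write $g\in B_n$ if $g(t)$ lies in this interval for every $t\in I$. Events of this kind, on $I$ and on its subcubes, are assumed measurable. The band is *honest at level* $\alpha$ if

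$$\liminf_n\ \inf_{f\in\mathcal F}P_f[f\in B_n]\ge1-\alpha .$$

At a point fixed in advance, the minimax error of estimation is of order $n^{-\beta/(2\beta+d)}$ (Farrell [8], Stone [18]). In the uniform norm it is of order

$$\psi_n=(n^{-1}\log n)^{\beta/(2\beta+d)}$$

(see [14] and its references). One might expect that, for the least favorable $f$, an honest band can nowhere be narrower than the first of these rates. This is false. Here is the simplest consequence of Theorem 4.1, in the setting where the classical rate is $n^{-2/5}$.

**COROLLARY.** *Let $d=1$ and fix $0<\alpha\le1/10$. Consider the densities with $\varepsilon\le f\le L$ and $|f''|\le L$ on $[-1,2]$. There are a constant $C$ and randomized statistics $\hat x\in[0,1]$ and $\hat y$ such that, for large $n$ and all these densities,*

$$P_f\big[\,|\hat y-f(\hat x)|\le Cn^{-2/5}(\log n)^{-1/10}\big]\ge1-\alpha .\tag{1.2}$$

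*If $C$ is replaced by a sufficiently small positive constant, no such statistics exist.*

Theorem 4.1 gives the rate for every $\beta$ and $d$, with its dependence on $\alpha$ and on the number of points to be chosen. The rate changes form at $\beta=d/2$.

Our second result concerns the test that rejects $f_0$ when $f_0\notin B_n$. Norms are taken over $I$.

**THEOREM.** *Fix $1\le p<\infty$ and $0<\alpha<1$, and put $\rho_n=(n\log n)^{-\beta/(2\beta+d)}$. Let $f_0$ satisfy A1 with constants $L'<L$ and $\varepsilon'>\varepsilon$. Consider the alternatives $f\in\mathcal F$ with $\|f-f_0\|_p\ge K_n\rho_n$.*

*If $K_n\to0$, every band honest at level $\alpha$ has minimum power at most $\alpha+o(1)$. If $K_n\to\infty$ and A2 holds, the Bickel–Rosenblatt band with bandwidth of order $(n\log n)^{-1/(2\beta+d)}$ and a suitable critical constant is honest at level $\alpha$ and has minimum power tending to one.*

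For $p=2$, quadratic tests succeed at the much smaller distance $n^{-2\beta/(4\beta+d)}$ (Ingster [12]; see [1] for general $d$). Thus, in the minimax sense, the loss of power noticed in [2] is shared by all honest bands, and among them the band of [2] has the best rate.

Much of the later work on bands concerns adaptation of the width to unknown smoothness ([3], [4], [11], [16], [17]). The gains there require $f$ to be smoother, at least locally, than the worst member of the class. The gain in (1.2) holds for every member. We have not found either of our two rates in the literature on bands.

Both results rest on an effect that is visible in Theorem 3.2 of [2]. There a small trend enters the law of the maximum through the integral of its exponential. A place where the noise is extreme is therefore drawn from an exponentially tilted distribution of the local shapes of $f$. A suitable tilt makes that distribution concentrate, and its center can be estimated from the rest of the curve.

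Section 2 collects Gaussian approximations. Power is treated in Section 3 and width in Section 4. Appendix A contains two results on tilted distributions, and Appendix B two elementary lemmas.

## 2. Approximations

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$ or $f$, or on the quantities $p$, $m$, $\ell$ and $\kappa$ introduced below. We always take $n$ sufficiently large, and all estimates are uniform in $f\in\mathcal F$. Put

$$u=(\log n)^{1/2},\qquad H=\psi_n^{1/\beta},\qquad w_h=h^{-d}w(\cdot/h).$$

By A2, convolution with $w_h$ reproduces the polynomials in A1. Hence

$$|w_h*f-f|\le Ch^\beta\quad\text{on }[-\tfrac12,\tfrac32]^d,\qquad h\le\tfrac12 .\tag{2.1}$$

The gradient of $w_h*f$ is at most $C/h$ on this cube. Optimizing over $h$ gives $|f(s)-f(t)|\le C|s-t|^{\beta/(\beta+1)}$ there.

In this section $(n\log n)^{-1/(2\beta+d)}\le b\le H$, so that $b$ and $(nb^d)^{-1}$ are both $O(n^{-c})$. Let $\lambda=\int w^2$ and

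$$\sigma(t)=\Big(\frac{\lambda f(t)}{nb^d}\Big)^{1/2},\qquad Y_n(t)=\frac{f_n(t)-Ef_n(t)}{\sigma(t)},\qquad \xi(t)=\lambda^{-1/2}\int w(t-s)\,dW(s),$$

where $dW$ is white noise. The field $\xi$ is stationary with variance one. Its covariance $R$ vanishes off $[-2,2]^d$, and

$$1-|R(t)|\ge c|t|^2,\qquad t\in[-2,2]^d .\tag{2.2}$$

Indeed, since $w$ has compact support, the form $\int(t\cdot\nabla w)^2$ is positive definite and $|R(t)|<1$ for $t\ne0$. We write $\bar\Phi$ for the standard normal tail and shall often use

$$\bar\Phi(x+y)\le\bar\Phi(x)e^{-xy},\qquad x,y\ge0.\tag{2.3}$$

The following is a special case of Proposition 2.1 of Chernozhukov, Chetverikov and Kato [5].

**THEOREM.** *Let $Z_1,\dots,Z_n$ be independent, identically distributed, centered vectors in $R^k$ whose coordinates are bounded by $B$ and have variances in $[\frac12,2]$. The probabilities assigned to a product of closed intervals by $n^{-1/2}\sum Z_l$ and by the centered Gaussian vector with the same covariance differ by at most $C(B^2(\log kn)^7/n)^{1/6}$.*

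**PROPOSITION 2.1.** *Let $G\subset I$ have at most $n^{C}$ points. For $t\in G$ let $A_t$ be a closed interval, possibly infinite. Let $A_t^+$ and $A_t^-$ be obtained by moving its ends outward and inward by $1/u$. Then, uniformly in $G$ and the intervals,*

$$P[\xi(t/b)\in A_t^-,\ t\in G]-o(1)\le P[Y_n(t)\in A_t,\ t\in G]\le P[\xi(t/b)\in A_t^+,\ t\in G]+o(1).$$

PROOF. Put $g_t(s)=(\lambda b^df(t))^{-1/2}w((t-s)/b)$. Then $Y_n(t)$ is the centered and normalized sum of the $g_t(X_l)$. These are $O(b^{-d/2})$, and their variances tend to one. By the theorem just quoted we may replace $Y_n(t)$ by

$$\int g_tf^{1/2}\,dW-\Big(\int g_tf\Big)\int f^{1/2}\,dW .$$

The field $f(t)^{1/2}\int g_t\,dW$ has the law of $\xi(t/b)$. At each $t$ the two fields differ by a centered normal variable with standard deviation $O(b^{\beta/(\beta+1)}+b^{d/2})$. With probability tending to one, all these differences on $G$ are less than $1/u$. $\square$

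Define $\gamma_n$ by $\bar\Phi(\gamma_n)=(b/u)^d$. Then $cu\le\gamma_n\le Cu$.

**PROPOSITION 2.2.** *Uniformly in $0\le z\le u^2$,*

$$P\big[\sup_I|Y_n|>\gamma_n+(z+2)/u\big]\le Ce^{-cz}+o(1).$$

PROOF. For every sample, $|Y_n(s)-Y_n(t)|\le n^C|s-t|^{\beta/(\beta+1)}$. So the supremum is within $1/u$ of the maximum over a grid of polynomial size, and Proposition 2.1 applies.

Consider a centered Gaussian field of variance one on the unit cube whose increments have standard deviation $O(|s-t|)$. It exceeds a level $x\ge1$ with probability at most $Cx^d\bar\Phi(x)$ (Talagrand [19], Theorem 2.4). Cover $I/b$ by $Cb^{-d}$ unit cubes, take $x=\gamma_n+z/u$, and use (2.3). $\square$

Taking $z=u^2$ and using (2.1), we find that with probability tending to one

$$\sup_I|f_n-f|\le Cu(nb^d)^{-1/2}.\tag{2.4}$$

## 3. The power of a band

We allow the index of the norm to vary with $n$, subject to $1\le p\le\log n$. Put

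$$\rho_n(p)=\Big(\frac{p^2}{n\log n}\Big)^{\beta/(2\beta+d)},\qquad b=\rho_n(p)^{1/\beta}.$$

This bandwidth lies in the range of Section 2, and

$$b^\beta(nb^d)^{1/2}=p/u.\tag{3.1}$$

Let $B_n(z)$ be the band with limits

$$f_n(t)\pm\Big(\frac{\lambda\max(f_n(t),0)}{nb^d}\Big)^{1/2}\Big(\gamma_n+\frac{zp}{u}\Big).\tag{3.2}$$

**THEOREM 3.1.** *Let $0<\alpha<\alpha'<1$, and let $w$ satisfy A2.*

(a) *For every sufficiently large constant $z$, the band $B_n(z)$ is honest at level $\alpha$. For each such $z$ there is a constant $K$ for which*

$$\liminf_n\ \inf P_f[f_0\notin B_n(z)]\ge\alpha' .$$

*The infimum is over all $f\in\mathcal F$ and all bounded measurable $f_0$ with $\|f-f_0\|_p\ge K\rho_n(p)$.*

(b) *Let $f_0$ be a density satisfying A1 with constants $L'<L$ and $\varepsilon'>\varepsilon$. There is a constant $K_0>0$ such that every band honest at level $\alpha$ satisfies*

$$\limsup_n\ \inf\{P_f[f_0\notin B_n]:f\in\mathcal F,\ \|f-f_0\|_p\ge K_0\rho_n(p)\}\le\alpha' .$$

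*None of the constants depends on the sequence $p=p_n\in[1,\log n]$.*

REMARK 1. For $d=1$ we have $\gamma_n=(2\log b^{-1})^{1/2}+O(1/u)$. So for fixed $p$, (3.2) is the band of [2] for a smooth weight function, apart from the value of the critical constant. The theorem of the introduction follows. At the other end of the range, $\rho_n(\log n)=\psi_n$.

REMARK 2. For independent normal means, the power of the maximum is governed by a sum of normal tails; see [13]. Part (a) uses the same criterion. The rate $\rho_n(1)$ also arises, for a different reason, in the estimation of the $L_1$ norm [15]. The power of honest intervals for a real parameter is studied in [9].

PROOF. (a) By (2.1) and (3.1), $|Ef_n-f|/\sigma\le Cp/u$. By (2.4), replacing $f_n$ by $f$ under the root in (3.2) amounts to changing the last factor by $o(1/u)$, with probability tending to one. Honesty for large $z$ now follows from Proposition 2.2.

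Put $g=f-f_0$. By the same two estimates there is a constant $z_1$ such that, outside an event of probability $o(1)$, the relation $f_0\in B_n(z)$ implies

$$|Y_n+g/\sigma|\le\gamma_n+(z_1p-1)/u\quad\text{on }I.$$

Let $e(t)$ be the sign of $g(t)$, and put $y=(u|g|/\sigma-z_1p)_+$. The last inequality gives

$$e(t)Y_n(t)\le\gamma_n-y(t)/u-1/u\qquad\text{whenever }y(t)>0.\tag{3.3}$$

Moreover $\|y\|_p\ge(cK-z_1)p$, by (3.1).

If $y(t)>2u\gamma_n$ at some point, (3.3) has probability $o(1)$ by Chebyshev's inequality. Otherwise put $x(t)=\gamma_n-y(t)/(4u)$, which lies in $[\gamma_n/2,\gamma_n]$. By (2.3),

$$\bar\Phi(x(t))\ge(b/u)^de^{cy(t)} .$$

Let $G$ consist of those points of a translate of the lattice $(b/u)Z^d$ that lie in $I$ and have $y>0$. Averaging over the translates, we find one for which

$$S:=\sum_{t\in G}\bar\Phi(x(t))\ge\int_{\{y>0\}}e^{cy}\ge\exp(c\|y\|_p)-e^p .\tag{3.4}$$

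The last step is Jensen's inequality, applied to $\max(cy,p)^p$ and the function $\exp(s^{1/p})$, which is convex for $s\ge p^p$. Thus $S$ can be made as large as we please, uniformly in $p$, by taking $K$ large.

Let $\mathcal N$ count the points $t\in G$ with $e(t)\xi(t/b)>x(t)$. Its mean is $S$. The events belonging to $s$ and $t$ are independent unless $(s-t)/b\in[-2,2]^d$. In that case write $s-t=(b/u)\nu$ and $\varrho=|R(\nu/u)|$. By (2.2) and (2.3), the probability that both events occur is at most

$$\bar\Phi\Big(\frac{x(s)+x(t)}{(2+2\varrho)^{1/2}}\Big)\le\{\bar\Phi(x(s))+\bar\Phi(x(t))\}e^{-c|\nu|^2}.$$

Hence $\operatorname{Var}\mathcal N\le CS$ and $P[\mathcal N=0]\le C/S$. By Proposition 2.1, the event (3.3) has probability at most $C/S+o(1)$. This proves (a).

(b) Choose $0<\eta<d/(4\beta+2d)$ with $\alpha/(1-\eta)<\alpha'$. Divide $I$ into cubes of side $h=1/\lceil b^{-1}\rceil$. Let $\phi\ne0$ be a smooth function with integral zero and support in the open unit cube. Let $\phi_i$ be its copy on the $i$th small cube. Put

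$$f_\theta=f_0+ah^\beta\sum_i\theta_i\phi_i ,$$

where the $\theta_i$ are independent, equal to one with probability $q=\eta e^{-\eta p}$ and to zero otherwise. For a small constant $a\le1$, all the $f_\theta$ belong to $\mathcal F$, by Lemma B1. Since $qh^{-d}\to\infty$, with probability tending to one

$$\|f_\theta-f_0\|_p\ge ah^\beta(q/2)^{1/p}\|\phi\|_1\ge K_0\rho_n(p),\tag{3.5}$$

where $K_0>0$ depends on $a$ and $\eta$ but not on $p$.

The likelihood relative to $f_0$ is $\prod_iL_i^{\theta_i}$, where

$$\log L_i=\sum_l\log\Big(1+ah^\beta\frac{\phi_i(X_l)}{f_0(X_l)}\Big)\le ah^\beta\sum_l\frac{\phi_i(X_l)}{f_0(X_l)} .$$

The last sum has bounded terms, mean at most $Cnh^{\beta+d}$ and variance at most $Cnh^d$. By Bernstein's inequality and (3.1), with probability tending to one under every $f_\theta$,

$$\max_i\log L_i\le Ca(p^2/u^2+p)\le2Cap .$$

Take $a$ so small that this is at most $\eta p$, and let $\mathcal E=\{\max_iL_i\le e^{\eta p}\}$. On $\mathcal E$, for every $i$,

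$$P[\theta_i=0\mid X_1,\dots,X_n]=\frac{1-q}{1-q+qL_i}\ge1-\eta .$$

If $f_0\notin B_n$, take the first closed cube on which $f_0$ leaves the band. Its index is determined by the data and the randomization. If the corresponding $\theta_i$ is zero, then $f_\theta$ also leaves the band. Under the joint law of $\theta$ and the data we therefore have

$$\alpha+o(1)\ge P[f_\theta\notin B_n]\ge(1-\eta)\{P[f_0\notin B_n]-o(1)\}.$$

Together with (3.5), this proves (b). $\square$

APPLICATIONS. (i) The proof of (b) uses only that the band points to a place where $f\ne f_0$. The bound therefore holds for any procedure that either abstains or names such a point, and names a wrong one with probability at most $\alpha$. For $p=2$, finding a point of discrepancy is harder, by a power of $n$, than showing that one exists.

(ii) Undersmoothing is usually regarded as a price paid in width for a simple limit law; see [3] and [4]. Theorem 3.1 gives it an optimal property. For fixed $p$, the best rate of detection is attained at the bandwidth where the bias is of the same order as the fluctuations of the maximal deviation.

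## 4. The least width of a band

Let $m$ be the $d$th power of a positive integer, and divide $I$ into congruent closed cubes $I_1,\dots,I_m$. A *rule* produces from the sample, possibly with randomization, points $\hat x_k\in I_k$ and numbers $\hat y_k$. Let $r_n(m,\alpha)$ be the infimum of the numbers $r$ for which some rule satisfies

$$\inf_{f\in\mathcal F}P_f\big[\max_k|\hat y_k-f(\hat x_k)|\le r\big]\ge1-\alpha .\tag{4.1}$$

For $0<x\le1$ define

$$\Psi(x)=\begin{cases}x^{1/2},&\beta>d/2,\\ x^{1/2}\{\log(e/x)\}^{3/4},&\beta=d/2,\\ x^{2\beta/(2\beta+d)},&\beta<d/2.\end{cases}$$

**THEOREM 4.1.** *There are positive constants $c$, $C$ and $n_0$, depending only on $\beta,d,L,\varepsilon$, such that if $n\ge n_0$, $\alpha\le1/10$ and $m/\alpha\le n$, then*

$$c\,\psi_n\Psi\Big(\frac{\log(m/\alpha)}{\log n}\Big)\le r_n(m,\alpha)\le C\,\psi_n\Psi\Big(\frac{\log(m/\alpha)}{\log n}\Big).\tag{4.2}$$

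REMARK 1. For points fixed in advance, the usual balance of bias and variance gives an error of the form (4.2) with $x^{\beta/(2\beta+d)}$ in place of $\Psi(x)$. Freedom to choose the points doubles this exponent, up to a ceiling of $\frac12$.

REMARK 2. The upper bound holds also for the classical Hölder class, which is contained in a class of the form $\mathcal F$. When $\beta\ne d/2$, the lower bound uses smooth bumps of a single size, so it too holds for the classical class. This gives the corollary of the introduction. When $\beta=d/2$ is an integer, our lower bound is for the Zygmund class only.

REMARK 3. Empirical Bayes corrections for a selected extreme observation are discussed by Efron [6]. In our rule the selection is introduced deliberately, in order to reduce the error.

PROOF. Put $\ell=\log(m/\alpha)$, so that $2<\ell\le u^2$. Let $J\ge0$ be the largest integer with $2^{J(\beta+d/2)}\le u^2/\ell$. Define

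$$h_j=2^{-j}H,\qquad a_j=h_j^\beta,\qquad\sigma_j=(nh_j^d)^{-1/2},\qquad v_j=a_j\sigma_j/u .$$

Thus $a_j$ and $\sigma_j$ are the sizes of the signal and the noise at scale $h_j$. We have

$$\sigma_0=\psi_n/u,\qquad a_j/\sigma_j=u2^{-j(\beta+d/2)},\qquad v_j=\sigma_0^22^{j(d/2-\beta)} .\tag{4.3}$$

Let

$$V=\Big(\sum_{j=0}^Jv_j^{2/3}\Big)^{3/2},\qquad r=(\ell V)^{1/2}.$$

Summing the geometric series shows that $r$ has the order $\psi_n\Psi(\ell/u^2)$. We must therefore prove that $cr\le r_n(m,\alpha)\le Cr$. Since $\ell/u\le a_J/\sigma_J\le C\ell/u$ and $V\ge\max(v_0,v_J)$,

$$\sigma_0\ell^{1/2}\le r,\qquad a_J\le Cr,\qquad\ell\sigma_J\le ur,\qquad\sigma_J\le u\psi_n .\tag{4.4}$$

*The upper bound.* Fix $w$ satisfying A2, and put $\eta=d/(20\beta+10d)$. It is enough to treat one cube $I_k$ with probability of error at most $e^{-\ell}=\alpha/m$.

If $\ell>\eta u^2$, then $r\ge c\psi_n$. In that case the estimate (1.1) with $b=H$ at any fixed point will do, by (2.1) and Bernstein's inequality. Suppose then that $\ell\le\eta u^2$.

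The cube contains $M\ge n^{8\eta}$ points $x_1,\dots,x_M$ of a lattice with spacing $3H$. For $0\le j\le J$ put

$$K_j=w_{h_{j+1}}-w_{h_j},\qquad\theta_{ij}=K_j*f(x_i),\qquad S_i=\sum_{j=0}^J\theta_{ij}.$$

By (2.1) and (4.4),

$$|\theta_{ij}|\le Ca_j,\qquad|f(x_i)-w_H*f(x_i)-S_i|\le Cr .\tag{4.5}$$

The term $w_H*f(x_i)$ is easy to estimate within $Cr$. Our task is to find an index $i$ at which $S_i$ is known equally well.

Write $\theta_i=(\theta_{i0},\dots,\theta_{iJ})$ and $\mathbf 1=(1,\dots,1)$. For $t\in R^{J+1}$ let

$$Z(t)=\sum_ie^{t\cdot\theta_i},\qquad\Lambda(t)=\log Z(t),\qquad P_t\{i\}=e^{t\cdot\theta_i}/Z(t).$$

With a small constant $\kappa>0$, put

$$z_j=(v_j/V)^{1/3},\qquad T_j=\kappa z_ju/\sigma_j,\qquad s=\kappa\ell/r,\qquad\mathcal T=\prod_j[0,T_j].$$

Then $\sum z_j^2=1$ and $\sum a_j/T_j=V/\kappa$. Define

$$\Delta(t)=\Lambda(t+s\mathbf 1)+\Lambda(t-s\mathbf 1)-2\Lambda(t),\qquad\mu(t)=\frac{\Lambda(t+s\mathbf 1)-\Lambda(t-s\mathbf 1)}{2s}.$$

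By Theorem A1 and (4.5), the average of $\Delta$ over $\mathcal T$ is at most $Cs^2V/\kappa=C\kappa\ell$. So for small $\kappa$ and $t$ uniform on $\mathcal T$,

$$P[\Delta(t)>\ell]\le e^{-3}.\tag{4.6}$$

We next estimate $Z(t)$ for $t\in\mathcal T+[-s,s]\mathbf 1$. For such $t$, (4.4) gives $\sum t_j^2\sigma_j^2\le C\kappa^2u^2$. Put $k_i(y)=\sum_jt_jK_j(x_i-y)$. These functions have disjoint supports, and $\int k_if=t\cdot\theta_i$. By Lemma B2, (4.3), (4.4) and the Schwarz inequality,

$$n^{-1}\int k_i^2f\le C\kappa^2u^2,\qquad|t\cdot\theta_i|\le C\kappa u^2,\qquad n^{-1}\sup|k_i|\le Cu\sigma_J=o(1).\tag{4.7}$$

From a subsample of size $n'=\lfloor n/3\rfloor$ form the positive weights

$$W_i(t)=\prod_{l=1}^{n'}\Big(1+\frac{k_i(X_l)}{n'}\Big),\qquad\hat Z(t)=\sum_iW_i(t).$$

Write $y_i=t\cdot\theta_i$, so that $EW_i=(1+y_i/n')^{n'}$. For small $\kappa$, (4.7) gives $e^{|y_i|}\le n^\eta$ and

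$$e^{y_i}(1-Cu^4/n)\le EW_i\le e^{y_i},\qquad EW_i^2\le n^\eta e^{2y_i},\qquad EW_iW_{i'}\le e^{y_i+y_{i'}}\quad(i\ne i').$$

The last inequality uses $k_ik_{i'}=0$. It follows that $E(\hat Z/Z-1)^2\le n^{3\eta}/M+Cu^4/n$, and hence

$$P\big[\,|\hat Z(t)/Z(t)-1|>\tfrac12\big]\le8n^{-5\eta}.\tag{4.8}$$

The rule has three steps, which use three disjoint subsamples of size $n'$.

1. Draw $\lceil\ell\rceil$ independent uniform points $t$ of $\mathcal T$. From the first subsample compute $\hat\Delta(t)$ and $\hat\mu(t)$, with $\log\hat Z$ in place of $\Lambda$. Let $\hat t$ be the drawn point with the least $\hat\Delta$.
2. From the second subsample compute the weights $W_i(\hat t)$. Select an index $\hat\imath$ with probabilities proportional to them, and put $\hat x=x_{\hat\imath}$.
3. From the third subsample compute the estimate (1.1) with bandwidth $H$ at $\hat x$. Add $\hat\mu(\hat t)$ to obtain $\hat y$.

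By (4.6) and (4.8), the first step gives

$$\Delta(\hat t)\le\ell+8,\qquad|\hat\mu(\hat t)-\mu(\hat t)|\le1/s,$$

except with probability at most $e^{-3\ell}+24\lceil\ell\rceil n^{-5\eta}$. Condition on such an outcome, and let

$$\mathcal B=\{i:|S_i-\hat\mu(\hat t)|>7\ell/s\}.$$

By (A.2) with $y=6\ell$, we have $P_{\hat t}(\mathcal B)\le2e^{-3\ell}$. Applying (4.8) to the second subsample,

$$P[\hat\imath\in\mathcal B]\le8n^{-5\eta}+\frac2{Z(\hat t)}\sum_{i\in\mathcal B}EW_i(\hat t)\le8n^{-5\eta}+4e^{-3\ell}.$$

By Bernstein's inequality, the estimate computed in the third step is within $C\sigma_0\ell^{1/2}\le Cr$ of $w_H*f(\hat x)$, except with probability $e^{-3\ell}$. Since $\ell/s=r/\kappa$, (4.5) now gives $|\hat y-f(\hat x)|\le C(1+\kappa^{-1})r$. The total exceptional probability is at most

$$6e^{-3\ell}+C\ell n^{-5\eta}\le e^{-\ell},$$

because $n^{-\eta}\le e^{-\ell}\le1/10$. As $\kappa$ is now fixed, the upper bound is proved.

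*The lower bound.* We construct a prior under which the value of $f$ remains uncertain at every point, for all but an exceptional set of samples. Let

$$\mathcal J=\begin{cases}\{0\},&\beta>d/2,\\ \{j:\lfloor J/4\rfloor\le j\le\lfloor J/2\rfloor\},&\beta=d/2,\\ \{J\},&\beta<d/2,\end{cases}$$

and let $N$ be the number of its elements. The $v_j$ have a common value $v$ on $\mathcal J$, and $V\le CN^{3/2}v$. With a new small constant $\kappa$, put $\tau^2=\kappa N^{1/2}v$. For $j\in\mathcal J$, (4.3) gives

$$\frac{N\tau^2}{\sigma_j^2}=\kappa N^{3/2}2^{-j(\beta+d/2)}\le C\kappa,\qquad\frac{N\ell\tau^2}{a_j^2}\le\kappa N^{3/2}2^{-(J-j)(\beta+d/2)}\le C\kappa .\tag{4.9}$$

Let $f_*$ be a density equal on $Q$ to a constant strictly between $\varepsilon$ and $\min(L,3^{-d})$. Let $\phi$ be smooth, with integral zero and support in $(-1,2)^d$, and equal to one on $[0,1]^d$. For each $j\in\mathcal J$ and each cell $h_j(\nu+[0,1)^d)$, $\nu\in Z^d$, that meets $I$, put $\phi_{j\nu}(y)=\phi(y/h_j-\nu)$. Consider

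$$f_\theta=f_*+\sum_{j,\nu}\theta_{j\nu}\phi_{j\nu},\qquad|\theta_{j\nu}|\le c_1a_j .$$

Then $|f_\theta-f_*|\le C\psi_n$. By Lemma B1 we can fix $c_1>0$ so that all the $f_\theta$ lie in $\mathcal F$. Under the prior the $\theta_{j\nu}$ are independent, each having the law $N(0,\tau^2)$ conditioned to its permitted interval.

For $x\in I$ let $\phi_j^x$ be the bump of scale $h_j$ whose cell contains $x$, and let $\theta_j^x$ be its coefficient. Note that $\phi_j^x(x)=1$. Put

$$\zeta_j(x)=\sigma_j\sum_l\phi_j^x(X_l).$$

Let $\mathcal E$ be the event that the support of each $\phi_{j\nu}$ contains at most $C_1\sigma_j^{-2}$ observations and that

$$\sum_{j\in\mathcal J}\zeta_j(x)^2\le C_1u^2\qquad\text{for every }x\in I .\tag{4.10}$$

We claim that, for a large constant $C_1$, this event has probability at least $1-n^{-2}$ under every $f_\theta$. The counts are controlled by the binomial tail bound, since $\sigma_j^{-2}\ge n^c$. For (4.10), note first that

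$$|E\zeta_j(x)|\le C\psi_n/\sigma_j=Cu2^{-jd/2}.$$

For a unit vector $e$, the variable $\sum e_j\zeta_j(x)$ has variance at most $C$, by Lemma B2. It is a sum of independent terms bounded by $C\sigma_J=o(1/u)$. By Bernstein's inequality it is within $Cu$ of its mean, except with probability $n^{-5}$. The unit sphere has a $\frac12$-net of at most $5^N\le n$ points. Since the cells are nested, there are at most $n$ different families $(\phi_j^x)_{j\in\mathcal J}$. A union bound proves the claim.

Let $\mathcal L(\theta)=\sum_l\log f_\theta(X_l)$, a concave function of $\theta$. On $\mathcal E$, for all permitted $\theta$,

$$\sigma_j\Big|\frac{\partial\mathcal L}{\partial\theta_j^x}\Big|=\sigma_j\Big|\sum_l\frac{\phi_j^x(X_l)}{f_\theta(X_l)}\Big|\le C\{|\zeta_j(x)|+u2^{-jd/2}\}.$$

The squares of the right sides sum to at most $Cu^2$. Hence for at least $N/2$ indices $j$ the right side is at most $CuN^{-1/2}$. Call these indices *free at* $x$. They are determined by $x$ and the data. For a free index and small $\kappa$,

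$$\tau^2\Big|\frac{\partial\mathcal L}{\partial\theta_j^x}\Big|\le C\kappa a_j<\frac{c_1a_j}2 .\tag{4.11}$$

Also, on $\mathcal E$ the Hessian of $-\tau^2\mathcal L$ in the variables $(\theta_j^x)_{j\in\mathcal J}$ has trace at most

$$C\tau^2\sum_{j\in\mathcal J}\sigma_j^{-2}\le C\kappa/N\le1/N.\tag{4.12}$$

Here we used (4.9) and the fact that the sum is geometric.

Now take any rule. Among the cubes $I_k$ fix $m'$ whose mutual distances in the maximum norm exceed $4H$, with

$$m'\ge\max\{1,\ c\min(m,H^{-d})\}.$$

Condition on a sample in $\mathcal E$ and on the randomization. This fixes the points $\hat x_k$ and the numbers $\hat y_k$. Condition further on all coefficients except the $\theta_j^{\hat x_k}$ for which $I_k$ is one of the chosen cubes and $j$ is free at $\hat x_k$.

The remaining coefficients form $m'$ groups. Bumps from different groups have disjoint supports, so the likelihood factors and the groups are conditionally independent. In each chosen cube, $f_\theta(\hat x_k)$ is a constant plus the sum of the coefficients in its group.

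By (4.11) and (4.12), Lemma A1 applies to each group. By (4.9), the quantity $D$ in that lemma satisfies $D^2\ge cN\ell/\kappa$. Thus $2Ne^{-D^2/2}\le0.01e^{-\ell}$ when $\kappa$ is small, and we now fix $\kappa$. For every $z\ge0$, the event

$$|\hat y_k-f_\theta(\hat x_k)|>z\tau(N/2)^{1/2}\tag{4.13}$$

contains one of the two tail events in the lemma. Its conditional probability is therefore at least

$$\pi=e^{-1/2}\{\bar\Phi(2^{1/2}z)-0.01e^{-\ell}\}.$$

Since $m\le n$, there is a constant $\delta\in(0,0.09]$ such that always $m'm^{-\delta}\ge0.9$. Take $z=c_2\ell^{1/2}$. Because $\bar\Phi(y)\ge\frac12e^{-y-y^2/2}$ for $y\ge0$, a small constant $c_2$ ensures that $\bar\Phi(2^{1/2}z)\ge\frac12e^{-\delta\ell}$. Then

$$\pi\ge0.29(\alpha/m)^\delta,\qquad m'\pi\ge0.26\,\alpha^\delta\ge2\alpha .$$

Averaged over the prior, the probability that none of the events (4.13) occurs is thus at most

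$$e^{-2\alpha}+n^{-2}<1-\alpha,$$

since $1/n\le\alpha\le1/10$. The right side of (4.13) equals $c_2(\kappa\ell N^{3/2}v/2)^{1/2}$, which is at least a fixed positive multiple of $r$. So no rule satisfies (4.1) with that multiple of $r$. $\square$

APPLICATIONS. (i) Fix $\alpha\le1/10$ and $p<\infty$, and let $m\le n^{1/2}$. Intersect three bands:

- the band $f_n\pm C\psi_n$ with bandwidth $H$, which covers $f$ with probability tending to one by (2.4);
- the band (3.2) at level $\alpha/2$;
- the band that restricts $f$ only at the points $\hat x_k$, by the intervals of Theorem 4.1 at level $\alpha/2$.

The result is honest at level $\alpha$. Its greatest width is $O(\psi_n)$, it has the best rate of detection in $L_p$, and in each cube $I_k$ its least width is at most of the order (4.2). These three aims are therefore compatible.

(ii) If $\alpha$ is fixed and $m$ is at most a fixed power of $\log n$, then (4.2) is $o(n^{-\beta/(2\beta+d)})$ for all $\beta$ and $d$. The band in (i) is then narrower, somewhere in each of the $m$ cubes, than the minimax interval at a prescribed point. The pointwise lower bounds are not contradicted, because they do not allow the point to depend on the sample.

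The gain is logarithmic, and our constants are crude. We make no claim about moderate sample sizes, and the exact constants in Theorems 3.1 and 4.1 remain open.

## 5. Appendix A. On some tilted distributions

A random linear tilt reduces the variance of a bounded variable. This principle is familiar in statistical mechanics; see Ghirlanda and Guerra [10] and Eldan [7]. We need a version for a sum of dependent terms of different sizes.

Let $\theta=(\theta_0,\dots,\theta_J)$ be a random vector with $\sum_{i\ge j}|\theta_i|\le B_j$ for each $j$, and put $S=\sum\theta_j$. Let $\Lambda(t)=\log Ee^{t\cdot\theta}$, and let $P_t$ be the law with relative density $e^{t\cdot\theta-\Lambda(t)}$. For $s>0$ define $\Delta(t)$ and $\mu(t)$ as in Section 4. Adding a constant to $\Lambda$ does not affect them.

**THEOREM A1.** *The function $\Delta$ is nonnegative, and its average over $\prod_j[0,T_j]$ is at most*

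$$4s^2\sum_jB_j/T_j .\tag{A.1}$$

*For every $t$ and every $y>0$,*

$$P_t[\,|S-\mu(t)|>y/s]\le2\exp\{\Delta(t)/2-y\}.\tag{A.2}$$

PROOF. Put $R_j=\theta_j+2\sum_{i>j}\theta_i$, so that $|R_j|\le2B_j$. Then

$$\operatorname{Var}_tS=\sum_j\operatorname{Cov}_t(\theta_j,R_j)=\sum_j\frac{\partial}{\partial t_j}E_tR_j .$$

Integrate the $j$th term first with respect to $t_j$. This shows that the average of $\operatorname{Var}_tS$ over any translate of the box is at most $4\sum B_j/T_j$. The first assertion follows, since

$$\Delta(t)=\int_{-s}^s(s-|y|)\operatorname{Var}_{t+y\mathbf 1}S\,dy .$$

Finally, $E_t\exp\{\pm s(S-\mu(t))\}=\exp\{\Delta(t)/2\}$ for both signs. Markov's inequality gives (A.2). $\square$

The next lemma gives a bound in the opposite direction.

**LEMMA A1.** *Let $\theta$ have density proportional to $\exp\{\mathcal L(\theta)-|\theta|^2/(2\tau^2)\}$ on $\prod_{j=1}^k[-b_j,b_j]$. Suppose that on this box $\mathcal L$ is concave and twice continuously differentiable, that $\tau^2|\partial_j\mathcal L|<b_j/2$, and that the Hessian of $-\tau^2\mathcal L$ has eigenvalues at most $1/k$. Put $D=\min_jb_j/(2\tau)$. Then there is a number $s_0$ such that, for $z\ge0$, each of the two events*

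$$\pm\Big(\sum_j\theta_j-s_0\Big)>z\tau k^{1/2}$$

*has probability at least $e^{-1/2}\{\bar\Phi(2^{1/2}z)-2ke^{-D^2/2}\}$.*

PROOF. Let $\theta^*$ minimize $U=|\theta|^2/(2\tau^2)-\mathcal L$ over the box. If $|\theta_j|>b_j/2$, then $\partial_jU$ has the sign of $\theta_j$. Hence $|\theta_j^*|\le b_j/2$ and $\nabla U(\theta^*)=0$. With $y=(\theta-\theta^*)/\tau$,

$$\tfrac12|y|^2\le U(\theta)-U(\theta^*)\le\tfrac12(1+1/k)|y|^2 .$$

On the cube $\max|y_j|\le D$, the density of $y$ is therefore at least $(1+1/k)^{-k/2}\ge e^{-1/2}$ times the density of $k$ independent centered normal variables of variance $k/(k+1)$. This variance lies in $[\frac12,1]$. So the sum of those variables exceeds $zk^{1/2}$ with probability at least $\bar\Phi(2^{1/2}z)$, and they leave the cube with probability at most $2ke^{-D^2/2}$. The lower tail is treated in the same way. Take $s_0=\sum\theta_j^*$. $\square$

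## 6. Appendix B. Miscellanea

Here $h_j=2^{-j}h_0$, and all sums are finite.

**LEMMA B1.** *Put $k=\lfloor\beta\rfloor+1$. Suppose that $|g_j|\le h_j^\beta$ and that the derivatives of $g_j$ of order $k$ are bounded by $h_j^{\beta-k}$. Then on every cube of side $h$, the function $\sum g_j$ is within $Ch^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$.*

PROOF. Replace each $g_j$ with $h_j\ge h$ by its Taylor polynomial, and omit the others. The error is at most

$$C\sum_{h_j\ge h}h^kh_j^{\beta-k}+\sum_{h_j<h}h_j^\beta\le Ch^\beta,$$

since $k>\beta>0$. $\square$

**LEMMA B2.** *Suppose that $|g_j|\le h_j^{-d/2}$ and that $g_j$ vanishes off a cube of side $3h_j$. Then $\int(\sum e_jg_j)^2\le C\sum e_j^2$ for all real $e_j$.*

PROOF. We have $\int|g_ig_j|\le3^d2^{-|i-j|d/2}$. Use $2|e_ie_j|\le e_i^2+e_j^2$ and sum. $\square$
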